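# An Asymptotically Minimax Generalized Eigenvector for Blind Tracking in Time-Varying Gaussian Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest signal-to-interference-plus-noise ratio (SINR) that a blind combiner can guarantee when the channel and the interference both vary in time. The number $M$ of carriers tends to infinity, the record length is of order $M$, and the total signal-to-noise ratio stays bounded. The channel is Gaussian with known covariance; after whitening, it is spread over the carriers and coherent over order $M$ symbols. The interference is Gaussian, with a known or consistently estimated covariance that may change at every symbol. We construct a matrix pencil whose vectors represent whole channel trajectories. For independent unit-power symbols with bounded fourth moments, its principal generalized eigenvector achieves an SINR $s$ given by an explicit fixed-point equation. For Gaussian symbols, the SINR of every combiner is asymptotically $s$ times its squared direction cosine with ours. Thus $s$ is the minimax SINR over symbol distributions. We apply the result to three models of unknown interference in multicarrier DS-CDMA. For constant interference, we obtain a scalar steady-state formula valid for every Doppler density.

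## 1. INTRODUCTION

Many blind receivers take as their weight vector the principal solution of

$$R_y w=\lambda R_x w, \tag{1}$$

where $R_x$ and $R_y$ are the covariance matrices before and after despreading [1, 2]. In a changing environment, these matrices are estimated with forgetting factors. Yang et al. [1] combine a modified Newton step with the projection approximation of [3] to follow the solution cheaply, and they compare it with direct eigendecomposition by simulation. Such a comparison leaves open how well any blind receiver can track, and whether the best one is a generalized eigenvector at all.

Sharp answers are available for channels that do not move. Reed et al. [4] give the loss caused by estimating the interference covariance. The phase transition of a sample eigenvalue and the accuracy of its eigenvector appear in [5, 6], the transition for sample pencils in [7], and Bayes limits in [8]. Optimal estimators or spectral thresholds for a fixed spike are also known when the noise level differs between samples [9], has block structure [10, 11], or has separable covariance [12]. For a moving principal component in white noise, Bienstock et al. [13] obtain minimax rates up to logarithmic factors. We know of no published result giving the exact optimal SINR, or a receiver attaining it, for general fading in time-varying colored interference.

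This paper gives both in the large-system Gaussian model of Section 2. We replace the fixed vector in the Rayleigh quotient of (1) by a trajectory, and the forgetting factors by a penalty determined by the fading covariance. Stationarity and Markov structure are not required. The proof of optimality rests on one observation: for Gaussian symbols, the gradient of the log posterior density is almost linear in the unknowns. Its matrix is a linearization of our pencil, so no receiver can learn a direction other than the principal eigenvector.

Building spectral methods from linearized inference equations is an established idea [11, 14], and our sample weights reduce to those of [9] for a fixed channel in white noise of varying power. The random matrix analysis uses theorems of Bandeira et al. [15] and a Fock space factorization in the manner of Lehner [16].

Section 2 sets up the reception problem. Section 3 presents the pencil and the main theorem. Section 4 treats unknown interference and the steady state, and Section 5 concludes. The proofs are in the appendices.

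## 2. THE BLIND TRACKING PROBLEM

### 2.1. Signal model

Consider a multicarrier DS-CDMA system with $M$ carriers, spreading gain $G$, and known chips $c_g=\pm1$. During symbol $n$, the received vectors are

$$x[g]=G^{-1/2}c_g\,h_nb_n+i[g].$$

Here $h_n\in\mathbb C^M$ is the desired channel and $b_n$ is an unknown symbol. The vectors $i[g]$ contain interference and noise. In contrast to the binary interferers of [1], we take them to be independent $\mathcal{CN}(0,R_n)$, with $R_n$ positive definite. Despreading gives

$$y_n=G^{-1/2}\sum_g c_gx[g]=h_nb_n+u_n,\qquad u_n\sim\mathcal{CN}(0,R_n). \tag{2}$$

The $G-1$ components orthogonal to the code are independent $\mathcal{CN}(0,R_n)$ vectors, independent of all the variables in (2). The sum of their outer products is

$$U_n=\sum_g x[g]x[g]^H-y_ny_n^H. \tag{3}$$

The channels $h_1,\dots,h_{N+1}$ are jointly circular Gaussian. We may therefore write

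$$h_n=F_n\theta,\qquad \theta\sim\mathcal{CN}(0,I_d),\qquad d\le M(N+1),$$

with known matrices $F_n$. Channel, symbols, and interference are independent. Put

$$\Sigma_n=F_n^HR_n^{-1}F_n,\qquad \gamma_n=\operatorname{tr}\Sigma_n .$$

Thus $\gamma_n$ is the mean SINR available when $h_n$ is known.

We let $M\to\infty$ along any sequence of models satisfying the following conditions with a fixed $C\ge2$.

- **(A1)** $M/C\le N\le CM$, and $\|\Sigma_n\|\le C/M$ for $n\le N+1$.
- **(A2)** $\operatorname{tr}(\Sigma_n\Sigma_m)\ge 1/(CM)$ whenever $n,m\le N+1$ and $|n-m|\le M/C$.
- **(A3)** The $b_n$ are independent, with $\mathbb E|b_n|^2=1$ and $\mathbb E|b_n|^4\le C$.

Condition (A1) spreads the signal over the carriers and implies $\gamma_n\le C$. Condition (A2) says that the whitened channel retains some coherence over order $M$ symbols.

The basic example is independent Rayleigh fading on the carriers:

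$$\mathbb E\,h_nh_m^H=\frac1M\,k\Big(\frac{n-m}{M}\Big)I,\qquad k\text{ continuous},\quad k(0)=1. \tag{4}$$

Suppose that $R_n\succeq I/C$ and that each $R_n$ has at most $M/3$ eigenvalues above $C$. Then $\operatorname{tr}(R_n^{-1}R_m^{-1})\ge M/(3C^2)$, so the conditions on $\Sigma_n$ hold with a larger constant. In particular, $M/3$ interferers may have unlimited power and may change direction at every symbol.

### 2.2. Maximum-SINR reception

A *receiver* is any measurable function $w\in\mathbb C^M$ of $y_1,\dots,y_N$ and of independent randomness. It may use all the $F_n$ and $R_n$, and its complexity is unrestricted. Writing $R=R_{N+1}$, define

$$\operatorname{SINR}(w)=\frac{|w^Hh_{N+1}|^2}{w^HRw},\qquad 
\cos^2(w,w')=\frac{|w^HRw'|^2}{(w^HRw)(w'^HRw')}.$$

We set $0/0=0$. The symbol $o_P(1)$ denotes a quantity tending to zero in probability.

## 3. GENERALIZED EIGENDECOMPOSITION OVER TRAJECTORIES

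### 3.1. The trajectory pencil

A vector $v\in\mathbb C^d$ describes a candidate channel trajectory $F_nv$, with combiners $w_n=R_n^{-1}F_nv$. We maximize

$$\frac{\sum_{n=1}^N|w_n^Hy_n|^2/(1+\gamma_n)}{\|v\|^2+\sum_{n=1}^Nw_n^HR_nw_n}=\frac{v^HYv}{v^HDv},$$

where

$$Y=\sum_{n=1}^N\frac{F_n^HR_n^{-1}y_ny_n^HR_n^{-1}F_n}{1+\gamma_n},\qquad D=I+\sum_{n=1}^N\Sigma_n. \tag{5}$$

The term $\|v\|^2$ penalizes trajectories that are unlikely under the fading law. Let $\hat v$ be a principal generalized eigenvector of $(Y,D)$. The proposed receiver is

$$\hat w=R_{N+1}^{-1}F_{N+1}\hat v. \tag{6}$$

### 3.2. The limiting SINR

For a nonnegative vector $q\in\mathbb R^N$, let

$$Q=\sum_{n=1}^Nq_n\Sigma_n,\qquad W=(I+Q)^{-1},\qquad \sigma_n(q)=\operatorname{tr}\big(\Sigma_n(I-W)\big).$$

The number $\sigma_n(q)$ is the whitened channel energy that a Wiener estimator recovers at time $n$ from pilots of powers $q_1,\dots,q_N$. Consider the system

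$$q_n=\frac{\sigma_n(q)}{1+\sigma_n(q)},\qquad 1\le n\le N, \tag{7}$$

and the potential

$$V(q)=\Psi(q)+\sum_{n=1}^N\big[q_n+\ln(1-q_n)\big],\qquad \Psi(q)=\operatorname{tr}Q-\ln\det(I+Q).$$

**Lemma 1.** *The function $V$ has a unique maximizer $q$ on $[0,1)^N$, and $q$ is the coordinatewise largest solution of (7). If $q'\in[0,1)^N$ satisfies $q_n'/(1-q_n')\le\sigma_n(q')+\varepsilon_n$ for all $n\le N$, with $\varepsilon_n\ge0$, then*

$$\sum_n(q_n'-q_n)_+^3\le\sum_n\varepsilon_n. \tag{8}$$

*Proof.* See Appendix A. □

Since $\sigma_n$ is nondecreasing, iterating (7) from $(1,\dots,1)$ converges to this $q$. Define

$$s=\sigma_{N+1}(q). \tag{9}$$

### 3.3. Optimality analysis

**Theorem 2.** *Assume (A1)–(A3).*

*(a) The receiver (6) satisfies $\operatorname{SINR}(\hat w)\ge s-o_P(1)$. This remains true if it is computed from estimates $\hat R_n$ that are independent of the variables in (2) and satisfy*

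$$\max_{n\le N+1}\|R_n^{1/2}\hat R_n^{-1}R_n^{1/2}-I\|=o_P(1). \tag{10}$$

*(b) If $b_n\sim\mathcal{CN}(0,1)$, then every receiver $w$ satisfies*

$$\operatorname{SINR}(w)=s\cos^2(w,\hat w)+o_P(1). \tag{11}$$

*(c) If $s$ is bounded away from zero, the largest eigenvalue of $(Y,D)$ is $1+o_P(1)$. With probability tending to one, the second is below a constant smaller than $1$.*

*Consequently, with the infimum taken over symbol laws satisfying (A3),*

$$\sup_w\ \inf\ \mathbb E\operatorname{SINR}(w)=s+o(1). \tag{12}$$

*Proof.* Parts (a) and (c) are proved in Appendix B, and the rest in Appendix C. □

Varying $N$ in (9) gives the optimal learning curve, including acquisition and recovery after new interferers arrive. When $s$ stays positive, (11) also shows that the optimal direction is asymptotically unique.

*Remark 3.* The cost function of [1], applied to (5), is $v^HDv-\ln(v^HYv)$. The modified Newton update [1, (27)] maps $v$ to a positive multiple of $D^{-1}Yv$. Under the hypothesis of (c), its direction therefore converges from a generic start at a geometric rate independent of $M$. The iteration of [1] thus computes the optimal tracker when it is applied to the trajectory pencil.

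## 4. APPLICATIONS

### 4.1. Unknown interference

Now suppose that the receiver is not told the $R_n$. It observes $y_1,\dots,y_N$ and the signal-free components of symbols $1,\dots,N+1$. Random covariances are independent of the desired channel and symbols.

**Corollary 4.** *Assume (4), (A3), and $M/C\le N\le CM$. In each case below, (6) computed from $\hat R_n$ has SINR at least $s-o_P(1)$. For Gaussian symbols, no receiver exceeds $s+o_P(1)$.*

*(i) Fading users. Let $R_n=N_0I+\sum_{j=1}^Kp_jh_{j,n}h_{j,n}^H$, where $N_0>0$ is fixed, $K\le CM$, $0\le p_j\le C$, and the processes $h_j$ are independent copies of $h$. Let $G\to\infty$ at any rate. Take $\hat R_n$ to be the average of $U_m/(G-1)$ over $\lceil M/\sqrt G\rceil$ consecutive observed symbols including $n$. Compute $s$ from the realized $R_n$.*

*(ii) Arbitrary variation. Let $R_n\succeq I/C$ have at most $M/3$ eigenvalues above $C$, and let $G/M\to\infty$. Take $\hat R_n=U_n/(G-1)$.*

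*(iii) Limited sample support. Let the $R_n^{-1}$ be independent complex Wishart matrices with $\nu$ degrees of freedom and mean $\gamma I$. Here $\gamma>0$ is fixed, $2M\le\nu\le CM$, and $G\le CM$. Take*

$$\hat R_n=\frac{(\nu/\gamma)I+U_n}{\nu+G-M},$$

*and compute $s$ from the $\hat R_n$.*

*Proof.* See Appendix D. □

In case (iii), $\hat R_n$ is not a consistent estimate of $R_n$, but the receiver is still asymptotically optimal.

### 4.2. Steady-state tracking

Put $\Phi(t)=t-\ln(1+t)$, which is strictly increasing on $[0,\infty)$.

**Theorem 5.** *Assume (4) with $k(t)=\int e^{2\pi ift}S(f)\,df$, where $S$ is any probability density. Let $R_n=R\succeq I/C$, and suppose that the empirical eigenvalue distribution of $R^{-1}$ converges to $\mu$. Let $N=\lfloor\alpha M\rfloor$. Then $\lim_{\alpha\to\infty}\limsup_{M\to\infty}|s-s_\infty|=0$, where*

$$\Phi(s_\infty)=\max_{0\le p<1}\Big\{\iint\Phi\big(pgS(f)\big)\,df\,\mu(dg)+p+\ln(1-p)\Big\}. \tag{13}$$

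*Proof.* See Appendix E. □

### 4.3. Examples

For a fixed channel ($k\equiv1$), with $R_n=I/\gamma$ and $N=\alpha M$, equation (7) gives

$$s=\frac{(\alpha\gamma^2-1)_+}{1+\alpha\gamma}. \tag{14}$$

This is the classical eigenvector overlap [6] multiplied by $\gamma$.

Next, let a jammer whose power tends to infinity cover one third of the carriers, and set the noise level so that $\gamma_n=\gamma$. If the jammer stays in place, (14) holds with $\alpha$ replaced by $3\alpha/2$. If it visits the three thirds equally often, (14) holds unchanged. The two environments have the same ideal SINR at every symbol. Nevertheless, for $2/3<\alpha\gamma^2\le1$, only the first has positive minimax SINR.

Finally, for Gauss–Markov fading $k(t)=e^{-|t|/\tau}$ and $R=I/\gamma$, formula (13) becomes

$$\Phi(s_\infty)=\max_{0\le p<1}\Big\{p(1+\gamma)+\ln(1-p)-\frac{\sqrt{1+2p\gamma\tau}-1}{\tau}\Big\}.$$

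## 5. CONCLUSIONS

Under (A1)–(A3), a single generalized eigenvector is asymptotically minimax among all blind combiners, and (7) and (9) give its SINR.

The receiver needs the fading covariance and is more expensive than the recursion of [1]. A receiver that exploits a known finite alphabet may exceed $s$. We have not determined the limit when $G$ is fixed and order $M$ unknown interferers fade on the same time scale as the desired user.

## APPENDICES

Throughout, $c>0$ denotes a constant independent of $M$ that may decrease from line to line. "With high probability" means with probability tending to one. We repeatedly use

$$\|Q\|\le C^2,\qquad \operatorname{tr}\Sigma_n^2\le C^2/M,\qquad \mathbb E|\theta^HX\theta-\operatorname{tr}X|^2=\|X\|_F^2 .$$

## A. PROOF OF LEMMA 1

Matrix inversion is operator decreasing and operator convex. Hence $\sigma_n$ is nondecreasing and concave, with derivatives

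$$\Gamma_{nm}=\partial_m\sigma_n=\operatorname{tr}(\Sigma_nW\Sigma_mW)\ge0.$$

Also, $\partial_nV=\sigma_n-q_n/(1-q_n)$.

A maximizer $q$ exists because $V\to-\infty$ as any coordinate tends to $1$. If $q_n=0$, maximality gives $\partial_nV\le0$, while $\partial_nV=\sigma_n\ge0$. So the whole gradient vanishes, which is (7). The second-order condition then gives

$$x^T\Gamma x\le\sum_n\frac{x_n^2}{(1-q_n)^2}\qquad\text{for all }x\ge0. \tag{A.1}$$

Take $x=(q'-q)_+$. Whenever $x_n>0$, monotonicity and concavity give

$$\frac{x_n}{(1-q_n)(1-q_n')}\le\sigma_n(q+x)-\sigma_n(q)+\varepsilon_n\le(\Gamma x)_n+\varepsilon_n .$$

Multiply by $x_n$, sum, and use (A.1):

$$\sum_n\frac{x_n^3}{(1-q_n)^2(1-q_n')}\le\sum_n\varepsilon_nx_n .$$

This implies (8). Taking $\varepsilon=0$ shows that every maximizer dominates every solution of (7), which also proves uniqueness. □

We record two consequences of (A1) and (A2). Let $\bar q$ be the mean of the $q_n$. Then

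$$\min_nq_n\ge c\bar q,\qquad c\bar q\le s\le C^3\bar q, \tag{A.2}$$

$$\sum_{n,m\le N}\operatorname{tr}(\Sigma_n\Sigma_m)|v_n-v_m|^2\ge c\|v\|^2\qquad\text{if }\sum_nv_n=0. \tag{A.3}$$

To prove these, split $1,\dots,N$ into a bounded number of consecutive intervals with lengths between $M/(4C)$ and $M/(2C)$. Since $Q/(1+C^2)\preceq I-W\preceq Q$,

$$\frac cM\sum_{|m-n|\le M/C}q_m\le\sigma_n\le C^3\bar q .$$

Moreover, $q_n\ge\sigma_n/(1+C)$. So the minimum of $q$ on an interval is at least $c$ times its mean on the same or an adjacent interval. Chaining these bounds gives (A.2).

The left side of (A.3) controls the squared deviations of $v$ from its interval means. It also controls $M$ times the squared differences of adjacent means. There are boundedly many intervals, so (A.3) follows.

## B. PROOF OF THEOREM 2(a) AND (c)

By passing to subsequences, we may assume that $\bar q\to0$ or that $\bar q$ is bounded away from zero. In the first case $s\to0$ and there is nothing to prove. In the second, (A.2) gives $q_n\ge c$ and $s\ge c$. We assume this for the rest of the appendix.

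### B.1. Linearization

Put $A_n=R_n^{-1/2}F_n$ and $z_n=R_n^{-1/2}u_n$. The dilation of a $d\times N$ matrix $X$ is $\begin{pmatrix}0&X\\X^H&0\end{pmatrix}$. Let $Z$ and $P$ be the dilations of the matrices with columns $A_n^Hz_n$ and $\Sigma_n\theta b_n$, respectively. Define

$$B=\operatorname{diag}\big(D,\operatorname{diag}(1+\gamma_n)\big),\qquad L_0=B-Z,\qquad L=L_0-P .$$

The eigenvalues of $(L,B)$ below $1$ are the numbers $1-\sqrt\lambda$, where $\lambda$ runs over the positive eigenvalues of $(Y,D)$. The upper block of the lowest eigenvector $\hat x$ is $\hat v$.

We have $I\preceq B\preceq c^{-1}I$. Gaussian concentration bounds $\max_n\|A_n\theta\|^2$ by a constant, both in mean and with high probability. Hence $\|P\|_F\le c^{-1}$ with high probability.

### B.2. The noise matrix

We use the following results [15, Theorems 2.1 and 2.8, Lemma 2.5]. Let $X=X_0+\sum_ig_iX_i$, where the $X_i$ are Hermitian of order $r$ and the $g_i$ are independent real standard normal variables. Let $X_{\rm f}=X_0\otimes1+\sum_iX_i\otimes\mathsf s_i$, where $(\mathsf s_i)$ is a free semicircular family with trace $\tau$. Put $a^2=\|\sum_{i\ge1}X_i^2\|$, and let $\beta^2$ be the norm of the covariance matrix of the entries of $X$.

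- With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within $C_0(\sqrt{a\beta}\,(\ln r)^{3/4}+\beta t)$ of the spectrum of $X_{\rm f}$. Here $C_0$ is universal.
- For $\eta>0$, $\ \|\mathbb E(i\eta-X)^{-1}-(\mathrm{id}\otimes\tau)(i\eta-X_{\rm f})^{-1}\|\le a^2\beta^2\eta^{-5}$.
- $\|X_{\rm f}-X_0\otimes1\|\le2a$.

For $Z=\sum_ig_iZ_i$ we have $a=O(1)$, $\beta^2=O(1/M)$, and $r=O(M^2)$. In particular, $\|Z\|$ is bounded in mean and with high probability.

For a matrix $X$, let $X_{\rm u}$ be its upper diagonal block and let $X_{nn}$ be the diagonal entries of its lower block. Circularity gives

$$\mathcal S(X):=\mathbb E[ZXZ]=\operatorname{diag}\Big(\sum_nX_{nn}\Sigma_n,\ \operatorname{diag}\big(\operatorname{tr}(\Sigma_nX_{\rm u})\big)\Big).$$

Define

$$\Theta=\operatorname{diag}(I-W,\operatorname{diag}q),\qquad T=I-\Theta,\qquad \mathcal K(X)=T\mathcal S(X)T .$$

Then $cI\preceq T\preceq I$. Substituting (7) shows that

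$$B=T^{-1}+\mathcal S(T),\qquad \mathcal K(\Theta)=\Theta-\Theta^2. \tag{B.1}$$

The map $\mathcal K$ is positive and bounded, and it exchanges the two diagonal blocks. Let $\Theta'=\operatorname{diag}(0,\operatorname{diag}q)$. Then $\mathcal K(\Theta')\preceq\operatorname{diag}(I-W,0)$, so

$$\mathcal K^2(\Theta')\preceq\operatorname{diag}\big(0,\operatorname{diag}(q_n(1-q_n))\big)\preceq(1-c)\Theta'.$$

Both $\operatorname{diag}(0,I)$ and $\mathcal K(\operatorname{diag}(I,0))$ are at most $c^{-1}\Theta'$. Therefore $\|\mathcal K^j(I)\|\le c^{-1}(1-c)^j$.

The adjoint map is $\mathcal K^*(X)=\mathcal S(TXT)$. It obeys a bound of the same form because $\mathcal K^{*j}(I)=\mathcal S(\mathcal K^{j-1}(T^2))$. Thus $X^\sharp=\sum_{j\ge0}\mathcal K^{*j}(X)$ is bounded whenever $X$ is bounded and Hermitian.

Realize $\mathsf s_i=l_i+l_i^*$ by creation operators on the full Fock space, with vacuum $\Omega$, and put $\Lambda=\sum_iZ_i\otimes l_i$. Since $l_i^*l_j=\delta_{ij}$, we have $\Lambda^*X\Lambda=\mathcal S(X)$. By (B.1), the free model of $L_0$ factors as

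$$L_{\rm f}=B-\Lambda-\Lambda^*=(I-T\Lambda)^*T^{-1}(I-T\Lambda).$$

Moreover, $\|(T\Lambda)^j\|^2=\|\mathcal K^{*j}(I)\|$. Hence $I-T\Lambda$ has a uniformly bounded inverse, and $L_{\rm f}\succeq cI$. The spectral inclusion gives $L_0\succeq cI$ with high probability.

Since $\Lambda^*$ annihilates $v\otimes\Omega$,

$$L_{\rm f}^{-1}(v\otimes\Omega)=\sum_{j\ge0}(T\Lambda)^j(Tv\otimes\Omega).$$

Different terms lie in different levels of the Fock space. It follows that

$$(\mathrm{id}\otimes\tau)L_{\rm f}^{-1}=T,\qquad (\mathrm{id}\otimes\tau)(L_{\rm f}^{-1}XL_{\rm f}^{-1})=TX^\sharp T.$$

We claim that, for bounded deterministic vectors $u,v$ and a bounded deterministic Hermitian matrix $X$,

$$u^HL_0^{-1}v=u^HTv+o_P(1),\qquad v^HL_0^{-1}XL_0^{-1}v=v^HTX^\sharp Tv+o_P(1). \tag{B.2}$$

Fix small $\varepsilon\ge0$ and $\eta>0$. The Gaussian Poincaré inequality bounds the variance of $u^H(L_0+\varepsilon X-i\eta)^{-1}v$ by $O(\beta^2\eta^{-4})$. Its mean differs from the free value by $o(1)$. On the event $L_0\succeq cI$, the resolvent equals

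$$L_0^{-1}-\varepsilon L_0^{-1}XL_0^{-1}+O(\varepsilon^2+\eta)$$

in norm, and the same expansion holds for $L_{\rm f}$. Letting $M\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$ proves (B.2).

These estimates are uniform in $u$ and $v$, so they extend to vectors that are independent of $Z$ and bounded in probability. On the event $L_0\succeq cI$ the first error is bounded, so its mean square there is $o(1)\|u\|^2\|v\|^2$. Summing over columns gives

$$\|X_1^H(L_0^{-1}-T)X_2\|_F=o_P(1) \tag{B.3}$$

whenever $X_1,X_2$ are independent of $Z$ and have Frobenius norms bounded in probability.

### B.3. The signal matrix

Let $\xi=(\theta,\bar b)$, $x=\xi/\sqrt M$, and $x_0=\Theta x$. Since $\operatorname{tr}\Theta^2=O(M)$, the norm of $x_0$ is bounded in probability. It is at least $c$ with high probability. Direct multiplication gives

$$\sqrt M\,(T^{-1}-P)x_0=\Big(\sum_nq_n(1-|b_n|^2)\Sigma_n\theta,\ \big(\bar b_n[\sigma_n-\theta^H\Sigma_n(I-W)\theta]\big)_n\Big).$$

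The right side has mean square $O(\sum_n\operatorname{tr}\Sigma_n^2)=O(1)$. Hence

$$\|(T^{-1}-P)x_0\|=o_P(1). \tag{B.4}$$

Call a Hermitian matrix *gapped* if its second smallest eigenvalue is at least $c$. Congruence by a matrix with bounded inverse preserves this property. We show that $T^{-1}-P$ is gapped with high probability.

Its upper block is $W^{-1}\succeq I$, so it suffices to consider the Schur complement

$$\operatorname{diag}(1+\sigma_n)-\big[\bar b_nb_m\,\theta^H\Sigma_nW\Sigma_m\theta\big]_{n,m}.$$

Each quadratic form has mean $J_{nm}=\operatorname{tr}(\Sigma_nW\Sigma_m)$ and variance $O(M^{-3})$. Replacing it by its mean changes the matrix by $o_P(1)$ in Frobenius norm.

Next we remove the symbols. The matrix $[J_{nm}/\sqrt{(1+\sigma_n)(1+\sigma_m)}]$ is the Gram matrix of vectors $t_n$ with $\|t_n\|^2=O(1/M)$. After multiplication of its entries by $\bar b_nb_m$, its nonzero eigenvalues are those of $\sum_n|b_n|^2t_nt_n^H$. By (A3), this sum differs from $\sum_nt_nt_n^H$ by $o_P(1)$ in Frobenius norm. It therefore remains to show that $\operatorname{diag}(1+\sigma_n)-J$ is gapped.

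Let $A$ be the matrix with block rows $\sqrt{q_n}A_n$, and put $X=AA^H$. Then $A^HA=Q$ and $\Phi'(X)=AWA^H$. For $v\in\mathbb C^N$, put $E=\operatorname{diag}(v_nI_M)$. Since $q_n^2(1+\sigma_n)=q_n\sigma_n$, the quadratic form of $\operatorname{diag}(1+\sigma_n)-J$ at $(q_nv_n)_n$ is

$$\operatorname{tr}\big(EE^HX\Phi'(X)\big)-\operatorname{tr}\big(E^H\Phi'(X)EX\big)=\sum_{i,j}|E_{ij}|^2\,\Phi'(\chi_i)(\chi_i-\chi_j).$$

Here $\chi_i\in[0,C^2]$ are the eigenvalues of $X$, and the entries $E_{ij}$ are taken in its eigenbasis. Strong convexity gives

$$\Phi'(\chi_i)(\chi_i-\chi_j)\ge\Phi(\chi_i)-\Phi(\chi_j)+c(\chi_i-\chi_j)^2 .$$

The differences of $\Phi$ contribute $\operatorname{tr}\big(\Phi(X)(EE^H-E^HE)\big)=0$. So the form is at least

$$c\|XE-EX\|_F^2=c\sum_{n,m}q_nq_m\operatorname{tr}(\Sigma_n\Sigma_m)|v_n-v_m|^2 .$$

By (A.3), this is at least $c\|v\|^2$ on a subspace of codimension one. Thus $T^{-1}-P$ is gapped with high probability.

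### B.4. The principal eigenvector

For positive definite $X$, put $\mathcal N(X)=|P|^{1/2}X|P|^{1/2}$. The matrices

$$X^{1/2}PX^{1/2}\qquad\text{and}\qquad\mathcal N(X)^{1/2}\operatorname{sign}(P)\,\mathcal N(X)^{1/2}$$

have the same eigenvalues. Let $\Delta=L_0^{-1}-T$. The number $\|\mathcal N(L_0^{-1})-\mathcal N(T)\|^2$ is the spectral radius of $\Delta|P|\Delta|P|$. By (B.3), it is at most

$$\|\Delta\|\,\big\||P|\Delta|P|\big\|=o_P(1).$$

The matrix square root is uniformly continuous in norm. Hence the ordered eigenvalues of $L_0^{-1/2}PL_0^{-1/2}$ and $T^{1/2}PT^{1/2}$ differ uniformly by $o_P(1)$. By congruence, $L$ is gapped with high probability.

Set $x_1=L_0^{-1}T^{-1}x_0$, whose norm is at least $c$ with high probability. By (B.3) and (B.4),

$$Lx_1=(T^{-1}-P)x_0-P\Delta T^{-1}x_0=o_P(1)$$

in norm. Thus $B^{-1/2}LB^{-1/2}$ is gapped and has the approximate null vector $B^{1/2}x_1$. Its lowest eigenvalue is $o_P(1)$, which proves (c). After rescaling $\hat x$, we also have $\|\hat x-x_1\|=o_P(1)$.

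Let $\Xi=\operatorname{diag}(M\Sigma_{N+1},0)$. Then

$$\operatorname{SINR}(\hat w)=\frac{|x^H\Xi\hat x|^2}{\hat x^H\Xi\hat x}.$$

The matrix $\Xi$ is bounded. The vector $\Xi x$ is independent of $Z$ and bounded in probability. So (B.2) gives

$$x^H\Xi\hat x=\theta^H\Sigma_{N+1}(I-W)\theta+o_P(1)=s+o_P(1),$$

$$\hat x^H\Xi\hat x=x_0^H\Xi^\sharp x_0+o_P(1).$$

The matrix $\Xi^\sharp$ is bounded and block diagonal, and its lower block is diagonal. Hence $x_0^H\Xi^\sharp x_0$ has variance $O(1/M)$ and mean

$$\frac1M\operatorname{tr}(\Xi^\sharp\Theta^2)=\frac1M\operatorname{tr}\Big(\Xi\sum_{j\ge0}\mathcal K^j(\Theta^2)\Big)=\frac1M\operatorname{tr}(\Xi\Theta)=s,$$

where the series telescopes by (B.1). Since $s\ge c$,

$$\operatorname{SINR}(\hat w)=s+o_P(1). \tag{B.5}$$

### B.5. Estimated covariances

Condition on the estimates. Put $\Delta_n=R_n^{1/2}\hat R_n^{-1}R_n^{1/2}-I$ and $\varepsilon=\max_n\|\Delta_n\|$. Using the estimates changes $B$ by $O(\varepsilon)$. It changes the $n$th data column by

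$$A_n^H\Delta_nA_n\theta b_n+A_n^H\Delta_nz_n .$$

The first terms form a matrix of Frobenius norm $O(\varepsilon)$ with high probability. The second terms are independent Gaussian columns with covariances at most $\varepsilon^2\Sigma_n$. By the results quoted in B.2, they form a matrix of norm $O(\varepsilon)$ with high probability.

The gap implies that $\hat x$ changes by $o_P(1)$. The whitened combiner $\sqrt M A_{N+1}\hat v$ has squared norm $s+o_P(1)$, and the remaining change is multiplication by $I+\Delta_{N+1}$. Its direction, and hence its SINR, therefore changes by $o_P(1)$. □

## C. PROOF OF THEOREM 2(b) AND (12)

First assume $\bar q\ge c$. With Gaussian symbols, the posterior density of $\xi=(\theta,\bar b)$ is proportional to $e^{-H}$, where

$$H(\xi)=\|\xi\|^2+\sum_n\|R_n^{-1/2}y_n-A_n\theta b_n\|^2 .$$

Its gradient with respect to $\bar\xi$, evaluated at the true $\xi$, is $\nabla H=\xi-Z\xi$. Therefore

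$$\nabla H-L\xi=\Big(\sum_n(|b_n|^2-1)\Sigma_n\theta,\ \big(\bar b_n[\theta^H\Sigma_n\theta-\gamma_n]\big)_n\Big), \tag{C.1}$$

and this vector has mean square $O(1)$.

Let $v=(v_0,v_1,\dots,v_N)$, with $v_0\in\mathbb C^d$, be a vector of bounded norm that depends only on the data and independent randomness. The integral of $e^{-H(\xi+tv)}$ over $\xi$ does not depend on $t\in\mathbb C$. Apply $\partial_t\partial_{\bar t}$ at $t=0$ and average over the data. This gives the Fisher information identity

$$\mathbb E|v^H\nabla H|^2=\mathbb E\Big[\|v\|^2+\sum_n|b_n|^2\|A_nv_0\|^2+\sum_n|v_n|^2\|A_n\theta\|^2-v^HZv\Big].$$

Differentiation under the integral is allowed because $H$ is a polynomial with $H\ge\|\xi\|^2$. The expression in brackets is at most

$$\|v\|^2\Big(1+\frac CM\sum_n|b_n|^2+\max_n\|A_n\theta\|^2+\|Z\|\Big),$$

which has bounded mean. Together with (C.1) and $x=\xi/\sqrt M$, this yields

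$$\mathbb E|v^HLx|^2=O(1/M). \tag{C.2}$$

Given a receiver $w$, let $\omega$ be the unit vector along $R_{N+1}^{1/2}w$, with $\omega=0$ if $w=0$. Put $p=(\sqrt M A_{N+1}^H\omega,0)$. Then $\|p\|^2\le C$ and $\operatorname{SINR}(w)=|p^Hx|^2$.

The event that $B^{-1/2}LB^{-1/2}$ is gapped is determined by the data. On that event, its spectral decomposition gives

$$p=\frac{\hat x^Hp}{\hat x^HB\hat x}\,B\hat x+Lv,$$

where $v$ is bounded and depends only on the data and $w$. Set $v=0$ off this event. By (C.2),

$$|p^Hx|=\kappa\,|p^H\hat x|+o_P(1),\qquad \kappa=\frac{|\hat x^HBx|}{\hat x^HB\hat x}.$$

The factor $\kappa$ does not depend on $w$, and

$$|p^H\hat x|=\sqrt M\,\|A_{N+1}\hat v\|\cos(w,\hat w).$$

Applying these equations to both $w$ and $\hat w$ gives

$$\sqrt{\operatorname{SINR}(w)}=\cos(w,\hat w)\sqrt{\operatorname{SINR}(\hat w)}+o_P(1).$$

Now (B.5) proves (11).

Next suppose that $\bar q\to0$. Then $s\to0$, and we must show that $\operatorname{SINR}(w)=o_P(1)$. Replace every $R_n$ by $R_n/t$, where $t\ge1$. The maximizer $q(t)$ is continuous in $t$, because it is unique and stays locally in a compact subset of $[0,1)^N$.

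For the constant vector $q'_n=1/t$, condition (A2) gives $\sigma_n(q')\ge ct$ in the new model. Choose a constant $t_0>1$ with $ct_0\ge1/(t_0-1)$. Lemma 1 then gives $q_n(t_0)\ge1/t_0$. So, for fixed $0<\delta<1/t_0$ and large $M$, some $t\in[1,t_0]$ has $\bar q(t)=\delta$.

This model satisfies (A1)–(A3) with constant $Ct_0$. A receiver for it can add independent noise to reproduce the original data and then run $w$. Its SINR is $t$ times the original SINR. By the case already proved and (A.2),

$$\operatorname{SINR}(w)\le(Ct_0)^3\delta+o_P(1).$$

Letting $\delta\to0$ completes (b).

Finally, every SINR is at most $\|A_{N+1}\theta\|^2$, whose second moment is bounded. Parts (a) and (b) therefore hold in expectation. They hold along arbitrary sequences of receivers and symbol laws, and (12) follows. □

## D. PROOF OF COROLLARY 4

We use two standard bounds, obtained by a net argument [18, Chapter 4]. Each fails with probability at most $2e^{-M}$.

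- An $M\times K$ matrix with $K\le CM$ and independent centered Gaussian entries of variance at most $\varepsilon^2/M$ has norm $O(\varepsilon)$.
- The sample covariance of $r\ge M$ independent centered Gaussian vectors with bounded covariances differs from its mean by $O(\sqrt{M/r})$ in norm.

Union bounds over polynomially many indices are therefore allowed.

In case (i), the first bound gives $N_0I\preceq R_n\preceq c^{-1}I$ for all $n$ with high probability, so (A1) and (A2) hold. Apply it also to differences of the interferers' channel matrices. Continuity of $k$ then gives $\|R_n-R_m\|=o_P(1)$ uniformly over $|n-m|\le\lceil M/\sqrt G\rceil$. The estimate uses $r\ge M(G-1)/\sqrt G$ vectors, so the second bound gives (10).

In case (ii), (A1) and (A2) were checked in Section 2.1. The second bound, applied after whitening, gives (10).

In both cases, condition on the $R_n$. The signal-free components are then independent randomness, and Theorem 2 applies.

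In case (iii), condition on the signal-free components. Put $S_n=(\nu/\gamma)I+U_n$ and $r=\nu+G-M$. The posterior law of $R_n^{-1}$ is Wishart with $\nu+G-1$ degrees of freedom and scale $S_n^{-1}$. Thus $u_n$ has density proportional to $(1+u^HS_n^{-1}u)^{-(\nu+G)}$.

Equivalently, $u_n$ is $\mathcal{CN}(0,S_n/\zeta_n)$ given independent $\operatorname{Gamma}(r,1)$ variables $\zeta_n$. Since $r\ge M$, we have $\max_n|\zeta_n/r-1|=o_P(1)$. The spectra of the $\hat R_n$ lie in $[c,c^{-1}]$ with high probability. Theorem 2 therefore applies to the covariances $S_n/\zeta_n$, with estimates $\hat R_n$.

Replacing these covariances by $\hat R_n$ changes the functions $\sigma_n$ uniformly by $o_P(1)$. Apply (8) in both directions and use $\Gamma_{nm}=O(1/M)$. This shows that $s$ changes by $o_P(1)$.

Finally, given the observations, $w^HS_{N+1}w/(w^HR_{N+1}w)$ has the $\operatorname{Gamma}(r,1)$ law for $w\ne0$. Using the true $R_{N+1}$ in the SINR therefore changes it by a factor $1+o_P(1)$. □

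## E. PROOF OF THEOREM 5

For a record of $n$ symbols, let $q^{(n)}$ be the maximizer, $V_n$ the maximum of $V$, and $s^{(n)}=\sigma_{n+1}(q^{(n)})$. We first prove an analogue of Duncan's relation between information and causal estimation [17]. For $n=O(M)$,

$$\Phi(s^{(n)})\le V_{n+1}-V_n\le\Phi(s^{(n)})+O(M^{-1/3}). \tag{E.1}$$

The function $\Psi$ is convex with gradient $\sigma$, and

$$\Phi(t)=\max_{0\le p<1}\{pt+p+\ln(1-p)\}.$$

Appending a coordinate $p$ to $q^{(n)}$ and optimizing over $p$ gives the lower bound in (E.1).

For the upper bound, let $q'$ be $q^{(n+1)}$ with its last coordinate deleted. Convexity gives $V_{n+1}-V_n\le\Phi(\sigma_{n+1}(q^{(n+1)}))$. Since $\Gamma_{jm}=O(1/M)$, the vector $q'$ satisfies the hypothesis of Lemma 1 with $\varepsilon_j=O(1/M)$. By (8) and Hölder's inequality, $\sum_j(q'_j-q^{(n)}_j)_+=O(M^{2/3})$. Hence $\sigma_{n+1}(q^{(n+1)})\le s^{(n)}+O(M^{-1/3})$, which proves (E.1).

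By stationarity, $(0,q^{(n)})$ satisfies the hypothesis of Lemma 1 for $n+1$ symbols with $\varepsilon=0$. So $s^{(n)}$ is nondecreasing in $n$, and (E.1) gives

$$\frac{V_N}{N}-o(1)\le\Phi(s^{(N)})\le\frac{V_{2N}-V_N}{N}.$$

It remains to show that $V_N/N$ tends to the right side of (13) as $M\to\infty$ and then $\alpha\to\infty$. Let $\psi(p)$ be the double integral in (13), and let $\mu_M$ be the empirical eigenvalue distribution of $R^{-1}$.

*Upper bound.* Put $S_M(f)=\sum_{j\in\mathbb Z}S(f+jM)$ for $|f|<M/2$, and $S_M=0$ elsewhere. Define $\psi_M$ as $\psi$, with $S_M$ and $\mu_M$ in place of $S$ and $\mu$. Since $S_M\to S$ in $L^1$ and $\Phi$ is Lipschitz, $\psi_M\to\psi$ uniformly on $[0,1]$.

By Wiener's smoothing formula, $\psi_M'(p)$ is the channel energy recovered from pilots of power $p$ at all integer times. Hence $\sigma_n(q)\le\psi_M'(p)$ whenever all coordinates of $q$ are at most $p$. Taking minima coordinatewise, we obtain for every $q\in[0,1)^N$

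$$\Psi(q)=\int_0^1\sum_{n:\,q_n>p}\sigma_n\big(\min(q,p)\big)\,dp\le\sum_n\psi_M(q_n).$$

This is the required upper bound on $V_N/N$.

*Lower bound.* Take $q_n=p$ for all $n$, and let $K_N=[k((n-m)/M)/M]_{n,m\le N}$. Then

$$\Psi(q)=M\int\operatorname{tr}\Phi(pgK_N)\,\mu_M(dg).$$

Apply Jensen's inequality to the trace in a shifted discrete Fourier basis, and average over the shift. This gives

$$\frac{\Psi(q)}N\ge\iint_{|f|<M/2}\Phi\big(pg\tilde S(f)\big)\,df\,\mu_M(dg),$$

where

$$\tilde S(f)=\frac1M\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)k\Big(\frac jM\Big)e^{-2\pi ifj/M}\ge0 .$$

As $M\to\infty$, $\tilde S$ converges locally uniformly to the Fejér mean of $S$ of order $\alpha$. These means converge to $S$ in $L^1$ as $\alpha\to\infty$. Since $\Phi$ is nonnegative and Lipschitz, the iterated lower limit of $\Psi(q)/N$ is at least $\psi(p)$. Adding $p+\ln(1-p)$ and maximizing over $p$ completes the proof. □
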